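\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}

\title{The Cost of a Short Key: Tight Black-Box Attacks on Fixed and Changing Sketches for $\ell_2$ Norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear sketch compresses $v\in\R^n$ to $Av\in\R^k$, and a responder uses it to estimate $\|v\|_2$ within relative error $\alpha$. The best known black-box attacks use $\tilde O(\alpha^2k^2)$ queries and require the hidden matrix $A$ to stay fixed.

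We show that one factor of $k$ can be replaced by the length $s$ of the secret key that generates the matrix. For every fixed matrix and every responder, $O(\alpha^2k\min\{k,s\})$ adaptive queries make $99\%$ of all responses wrong. Here $s=\infty$ is allowed, and the responder has unlimited private randomness. At constant accuracy the bound is tight once $k$ and $s$ exceed a multiple of $\log n$.

We then allow a new matrix for every query and determine the best achievable error rate, including the constants. In particular, the first error can be postponed until, and only until, query number
$(1+o(1))\frac{4\ln2}{\pi^2}\operatorname{artanh}^2(\alpha)\,ks$.
\end{abstract}

\section{Introduction}

Linear sketches such as the Johnson--Lindenstrauss transform~\cite{JL} and the AMS sketch~\cite{AMS} estimate the Euclidean norm of a long vector from a few linear measurements. A compressive matrix has a kernel, so these guarantees depend on the matrix being unknown to whoever chooses the inputs. A random matrix is expensive to store and to share, and it is commonly expanded from a short secret \emph{key}. Parties who share a key can also use it to switch to a new matrix whenever they like.

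We study how long such a system withstands a \emph{black-box attack}. Step $t$ of the interaction is as follows.
\begin{enumerate}[label=(\roman*)]
\item A public rule, the \emph{scheme}, computes $A_t\in\R^{k\times n}$ from a secret key $\kappa\in\{0,1\}^s$ and the earlier queries and responses.
\item The \emph{responder} picks an estimator $\psi_t:\R^k\to[0,\infty)$.
\item The \emph{attacker} draws a query $v_t\in\R^n$ and receives $\psi_t(A_tv_t)$.
\end{enumerate}
A response is \emph{wrong} if it lies outside $(1\pm\alpha)\|v_t\|_2$. The responder knows the key, the attacker's past execution and the distribution of $v_t$. It has unlimited memory and private coins, which do not count toward $s$. A scheme is \emph{fixed} if each key gives one matrix for all steps. We write $s=\infty$ for an arbitrary fixed real matrix about which the attacker knows nothing.

Earlier attacks on general linear sketches treat the case $s=\infty$. Hardt and Woodruff~\cite{HW} gave one of polynomial size. Ahmadian, Cohen and Stemmer~\cite{ACS} showed that, for $n=\Omega(k^2)$, one batch of $O(\gamma^2\alpha^{-2}k^2\log^2k)$ queries either causes a small constant fraction of errors or yields a vector on which the optimal estimator is off by $\gamma$. The strongest result is due to Cohen and Stemmer~\cite{CS}. For $n>40k$, they use $O(k+\alpha^2k^2\log(2+\alpha^2k))$ adaptive queries to force a round of $\Theta(k)$ queries in which nearly half of the responses have error $\Omega(\alpha)$. On the defensive side, noisy estimators answer $\tilde\Omega(k^2)$ queries at constant accuracy~\cite{HKMMS,Blanc}, and stateful ones improve the dependence on $\alpha$~\cite{CS,GLL}.

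These attacks gain nothing from a short key. They also lose their guarantees when the matrix changes, since what they learn about one matrix need not apply to the next. Limited randomness is known to help unbounded attackers against Bloom filters~\cite{NY} and in adaptive data analysis~\cite{CKM}. Here the difficulty is that only the \emph{matrix} has limited randomness. The responder can mask it with fresh noise, by a strategy that the attacker does not know.

\subsection{Overview of contributions}

Throughout, $k^{-1/2}\le\alpha\le1/2$, $n\ge k$ and $s\ge1$. An attack for accuracy $k^{-1/2}$ also works for every smaller $\alpha$. We put
\[
\beta=\operatorname{artanh}\alpha=\tfrac12\ln\tfrac{1+\alpha}{1-\alpha}\in[\alpha,1.1\alpha].
\]
Our first result is in the setting of~\cite{ACS,CS}.

\begin{theorem}[Attacks on fixed matrices]\label{thm:fixed}
For every $\delta\in(0,1)$ there is $C$ such that each fixed scheme with key length $s\le\infty$ admits the following attacks. They work for every matrix of the scheme and every responder.
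\begin{enumerate}[label=(\alph*)]
\item If $n\ge Ck$ and $T\ge C\alpha^2k\min\{k,s\}$, then $T$ adaptive queries produce at least $(1-\delta)T$ wrong responses with probability at least $1-\delta$.
\item Let $\gamma\ge1$, $n\ge C\gamma^2\alpha^2k^2$ and $T\ge C\alpha^2k\min\{\gamma^2k,s\}$. After $T$ i.i.d.\ queries from a randomly chosen distribution, with probability at least $0.9$, either at least $(1-\delta)T$ responses are wrong, or the attacker outputs a unit vector on which the optimal estimator~\eqref{eq:opt} returns at least $\gamma$.
\end{enumerate}
\end{theorem}

For $s=\infty$, part (a) removes the logarithm from~\cite{CS} and obtains errors on almost the whole interaction, rather than within one round. The main gain is for $s\ll k$: a matrix expanded from $\operatorname{polylog}k$ bits is broken by $\tilde O(k)$ queries. Part (b) gives the same saving for the single-batch theorem of~\cite{ACS}.

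Our main result drops the assumption of a fixed matrix, and it is asymptotically exact. Define
\[
\Err(\tau)=\sup_{0<\omega<\pi/2}\ \cos^2\omega\,\Bigl(1-\frac1{\tau\omega^2}\Bigr).
\]
This is zero for $\tau\le4/\pi^2$, positive for $\tau>4/\pi^2$, and $1-(2+o(1))/\sqrt\tau$ as $\tau\to\infty$.

\begin{theorem}[Exact error rate]\label{thm:exact}
Fix $\tau>0$. Let $\alpha^2k$, $n/k$ and the finite key length $s$ tend to infinity, and let $T=\lceil\tau\beta^2ks\ln2\rceil$.
\begin{enumerate}[label=(\alph*)]
\item Every scheme, fixed or changing, admits a $T$-query attack such that, for every key and every responder, the fraction of wrong responses is at least $\Err(\tau)-o(1)$ with probability $1-o(1)$.
\item Suppose also that $\log n=o(s)$ and $\log s=o(\alpha^2k)$. There are a scheme and a responder such that, for a uniform key and every $T$-query attack, this fraction is at most $\Err(\tau)+o(1)$ with probability $1-o(1)$. If $\tau<4/\pi^2$, then with probability $1-o(1)$ no response is wrong.
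\end{enumerate}
\end{theorem}

So error-free operation consumes $\pi^2/(4\beta^2k\ln2)$ secret bits per query. For short keys, a fixed matrix comes within a constant factor of this rate.

\begin{theorem}[Tightness for fixed matrices]\label{thm:defense}
There are constants $c,C>0$ such that, if $C\log n\le s\le c\alpha^2k$, some fixed scheme with a uniform $s$-bit key and a stateless responder answers all of $\lfloor c\alpha^2ks\rfloor$ adaptive queries correctly with probability at least $0.9$.
\end{theorem}

A scheme may ignore part of its key. Hence for constant $\alpha$ and a large constant $C'$, when $n\ge C'k$ and $k,s\ge C'\log n$, the best fixed scheme survives $\Theta(k\min\{k,s\})$ queries.

\paragraph{Techniques}
Theorem~\ref{thm:fixed} starts from the observation of~\cite{ACS} that accurate answers to signal-plus-noise queries correlate with the noise. Like~\cite{CS}, we feed this correlation to an online learner. They learn a noise covariance, whereas we move the signal toward a kernel vector, for which there are at most $2^s$ candidates.

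For Theorem~\ref{thm:exact}, each key bets on how the next response will deviate from the true norm. The queries are Gaussians of random scale, as in~\cite{HW}. We shape their covariance so that different keys see nearly orthogonal parts of the query, and we correct the bets so that they cancel on average. Accurate responses then raise the weight of the true key at a fixed exponential rate. This weight starts at $2^{-s}$ and cannot exceed $1$.

\paragraph{Universality and limitations}
The attacks know nothing about the responder, but the bounds involving $s$ use knowledge of the scheme. These are query bounds: the attacks enumerate keys, and the defenses are nonexplicit tables of matrices. The exception is Theorem~\ref{thm:fixed}(a) for $s\ge k$, which uses $O(k)$ words and $O(k)$ arithmetic operations per query. Queries are real vectors, and we use numerical responses rather than only a binary gap answer. The matching constant in Theorem~\ref{thm:exact}(b) is proved only for changing matrices.

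\paragraph{Roadmap}
Section~\ref{sec:attack} gives the attacks, Section~\ref{sec:analysis} analyzes them, and Section~\ref{sec:defense} gives the defenses. The lemmas are proved in the appendices.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_M$ for the orthogonal projector onto the row space of $M$. A response $y$ is represented by its \emph{log response} $Z=\ln(y/\sqrt{1-\alpha^2})\in[-\infty,\infty)$. For $v\ne0$ it is correct exactly when $|Z-\ln\|v\||\le\beta$. In the attacks, the \emph{past} at step $t$ includes the responder's choice of $\psi_t$. Given the past, $Z$ is a function of the sketch.

For symmetric $D\neq0$ and $g\sim\N(0,I)$, the form $Q_D=g^\top Dg-\tr D$ satisfies the standard bounds
\begin{equation}\label{eq:chaos}
\E Q_D=0,\qquad \E Q_D^2=2\|D\|_F^2,\qquad \E\exp\bigl(|Q_D|/(4\|D\|_F)\bigr)\le3 .
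\end{equation}
A \emph{Gaussian matrix} has i.i.d.\ $\N(0,1/k)$ entries. For such a matrix and a unit vector $v$ we have $k\|Av\|^2\sim\chi^2_k$, so
\begin{equation}\label{eq:jl}
\Pr\bigl[\,|\ln\|Av\||>r\,\bigr]\le2e^{-\Omega(kr^2)}\qquad(0<r\le1).
\end{equation}
Let $\Ent(F)=\E F\ln F-\E F\ln\E F$.

\begin{fact}[Bakry--\'Emery~\cite{BE}]\label{fact:lsi}
Let $\nu$ have density proportional to $e^{-U}$ on $\R^d$ or on an interval, where $\nabla^2U\succeq\sigma^{-2}I$. Every Lipschitz function $u$ satisfies $\Ent_\nu(u^2)\le2\sigma^2\E_\nu\|\nabla u\|^2$ and $\Var_\nu(u)\le\sigma^2\E_\nu\|\nabla u\|^2$.
\end{fact}

\section{Attack description}\label{sec:attack}

\subsection{Fixed matrices}

These attacks use only the first $m$ coordinates, so we delete the other columns of every matrix. The value of $m$ and a constant $\eta\in(0,1)$ are chosen in Section~\ref{sec:prooffixed}.

\begin{definition}[Signal query]\label{def:signal}
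Let $u\in\R^m$ be a unit vector and let $R=16\beta/\eta$. Draw $w$ with density $1/(Rw)$ on $[1,e^R]$, draw $g\sim\N(0,I_m)$, and query $v=wu+g/\sqrt m$. With $\chi$ denoting clipping to $[-1,1]$, the \emph{label} of the query is
\[
b=e^{-R}\,w\,\chi\Bigl(\frac{Z-\frac12\ln(1+w^2)}{2\beta}\Bigr)\in[-1,1].
\]
\end{definition}

Both attacks first draw $h\in[m]$ uniformly. Let $K=\{x\in\R^m:x_h=1,\ \|x\|^2\le2\}$. For a matrix $A$ with $(P_A)_{hh}\le1/2$, put
\[
x_A=\frac{(I-P_A)e_h}{1-(P_A)_{hh}} .
\]
Since $\|x_A\|^2=1/(1-(P_A)_{hh})$, we have $x_A\in K\cap\ker A$.

\begin{algo}[Kernel search]\label{alg:kernel}
Maintain $u_t\in K$. At step $t$, make a signal query in direction $u_t/\|u_t\|$, with noise $g_t$ and label $b_t$. Put $\ell_t=b_tg_t/\|u_t\|$.
\begin{itemize}
\item If $s\ge k$, use gradient descent~\cite{Zink}. Start at $u_1=e_h$ and let $u_{t+1}$ be the point of $K$ nearest to $u_t-\lambda\ell_t$, where $\lambda=1/\sqrt{Tm}$.
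\item If $s<k$, use multiplicative weights~\cite{FS} on the vectors $x_A$ of the scheme's matrices with $(P_A)_{hh}\le1/2$. Start with equal weights and let $u_t$ be the weighted mean (or $e_h$ if there are no such vectors). After the query, multiply the weight of $x$ by $\exp(\lambda\ip{\ell_t}{u_t-x})$, where $\lambda=\sqrt{s/T}$.
\end{itemize}
\end{algo}

The single-batch attack makes all its signal queries in direction $e_h$. As in~\cite{ACS}, the \emph{optimal estimator} is the minimum-variance unbiased estimator of the signal $w$. The sketch is equivalent to $P_Av\sim\N(wP_Ae_h,P_A/m)$, so this estimator is
\begin{equation}\label{eq:opt}
\hat w(v)=\ip{P_Ae_h}{v}/(P_A)_{hh}.
\end{equation}

\subsection{Changing matrices}

This attack rests on two linear-algebraic lemmas. The first is a form of the radial isotropy of Barthe and Forster~\cite{Barthe,Forster}, proved by the variational method used for Brascamp--Lieb data~\cite{BCCT}. It assumes no general position, and its bounds on $B$ keep the norm of $Bg$ concentrated.

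\begin{lemma}[Spreading]\label{lem:spread}
Let $A$ be a random $k\times n$ matrix with finite support, let $0<\epsilon\le1/2$, and let $n\ge2k/\epsilon$. There are $d\le n$ and $B\in\R^{n\times d}$ with $\|B\|\le1$, $\|B\|_F^2\ge n/2$ and $\E P_{AB}\preceq\epsilon I$.
\end{lemma}

\begin{lemma}[Balanced bets]\label{lem:bets}
Let $P_\kappa$ be orthogonal projectors of rank at most $k$, and let $\mu$ be a probability vector with $\sum\mu_\kappa P_\kappa\preceq\epsilon I$, where $\epsilon\le1/2$. There are symmetric matrices $D_\kappa$ with
\[
\sum\mu_\kappa D_\kappa=0,\qquad P_\kappa D_\kappa P_\kappa=P_\kappa,\qquad \|D_\kappa\|_F^2\le(1+4\epsilon)k,\qquad \sum\mu_\kappa D_\kappa^2\preceq4\epsilon I .
\]
\end{lemma}

Both are proved in Appendix~\ref{app:linear}. Their conclusions are semialgebraic conditions, so $B$ and $D_\kappa$ can be chosen measurably.

\begin{definition}[Score and parameters]\label{def:score}
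Fix $\omega\in(0,\pi/2)$. Put $\rho=1/(\beta^2k)$, $\epsilon=\max\{2k/n,\sqrt\rho\}$ and $\beta'=(1+\epsilon)\beta$. The \emph{score} is
\[
\phi(x)=\frac{2\omega}{\beta'}\tan\bigl(\omega\,\chi(x/\beta')\bigr).
\]
\end{definition}

This is the score function of Huber's least informative distribution~\cite{Huber}. Differentiation gives, for $|x|\ne\beta'$,
\begin{equation}\label{eq:riccati}
2\phi'(x)-\phi(x)^2=\frac{4\omega^2}{\beta'^2}\Bigl(1-\frac{\mathbf 1\{|x|>\beta'\}}{\cos^2\omega}\Bigr).
\end{equation}

\begin{algo}[Betting on keys]\label{alg:bet}
Start with the uniform distribution $\mu$ on keys. In each step:
\begin{enumerate}
\item Compute the matrix $A_\kappa$ that each key $\kappa$ would use now. Obtain $B$ from Lemma~\ref{lem:spread} for $\kappa\sim\mu$, and obtain $D_\kappa$ from Lemma~\ref{lem:bets} for $P_\kappa=P_{A_\kappa B}$.
\item Draw $\theta$ uniformly from $[0,\beta/\epsilon]$ and $g\sim\N(0,I_d)$. Query $v=e^\theta Bg/\|B\|_F$ and receive $Z$.
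\item Put $X_\kappa=\phi(Z-\theta)\,Q_{D_\kappa}/(2k)$. Multiply each $\mu_\kappa$ by $e^{X_\kappa}$ and normalize.
\end{enumerate}
\end{algo}

\section{Analysis of the attacks}\label{sec:analysis}

\subsection{The gain lemmas}

Each lemma describes one step, conditioned on the past. The proofs are in Appendix~\ref{app:gain}.

\begin{lemma}[Signal gain]\label{lem:signal}
Suppose that $\beta^2m$ exceeds a sufficiently large constant depending on $\eta$. Let $p$ be the probability that a signal query in direction $u$ is answered correctly. Then $a=\E[bg]$ lies in the row space of $A$, has $\|a\|\le1$, and satisfies
\[
\ip au\ge\Lambda\,(p-\eta),\qquad\text{where }\Lambda=\frac{e^{-R}}{4\beta\sqrt m}.
\]
\end{lemma}

\begin{lemma}[Key gain]\label{lem:key}
Let $G$ be the change in $\ln\mu_{\kappa^*}$ in one step of Algorithm~\ref{alg:bet}, where $\kappa^*$ is the true key. For sufficiently small $\epsilon$, with constants depending only on $\omega$,
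\[
\E G\ge\omega^2\rho\Bigl(1-\frac{\Pr[\text{wrong response}]}{\cos^2\omega}\Bigr)-O(\epsilon\rho),\qquad \E G^2=O(\rho).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:prooffixed}

Constants here may depend on $\delta$. Let $A$ be the true matrix, and let $p_t,a_t$ be the quantities of Lemma~\ref{lem:signal} at step $t$. Note that $\E_h(P_A)_{hh}\le k/m$.

\begin{proof}[Proof of (a)]
Run Algorithm~\ref{alg:kernel} with $\eta=\delta^2/3$ and $m=C_1k$ for a large integer $C_1$. Lemma~\ref{lem:signal} applies because $\beta^2k\ge1$. With probability at least $1-\eta$ we have $(P_A)_{hh}\le1/2$. Fix such an $h$. Since $a_t\perp x_A$, the regret $\mathcal R=\sum_t\ip{\ell_t}{u_t-x_A}$ satisfies
\begin{equation}\label{eq:regret}
\E\mathcal R\ge\Lambda\sum_t(\E p_t-\eta).
\end{equation}
For gradient descent, $\|u_1-x_A\|\le1$ and
\[
\|u_{t+1}-x_A\|^2\le\|u_t-x_A\|^2-2\lambda\ip{\ell_t}{u_t-x_A}+\lambda^2\|g_t\|^2 .
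\]
Summing gives $\E\mathcal R\le\sqrt{Tm}$.

For multiplicative weights, let $W_t$ be the weighted average of $e^{y_x}$ at step $t$, where $y_x=\lambda\ip{\ell_t}{u_t-x}$. The final normalized weight of $x_A$ is at most $1$, so $\lambda\mathcal R\le s\ln2+\sum_t\ln W_t$. The weighted average of $y_x$ is zero, and
\[
e^{y_x}-y_x\le2\cosh y_x-1\le2\cosh(\lambda\ip{g_t}{u_t-x})-1 .
\]
As $K$ has diameter $2$, we get $\E W_t\le2e^{2\lambda^2}-1\le e^{4\lambda^2}$. Jensen's inequality gives $\E\mathcal R\le s/\lambda+4\lambda T=5\sqrt{Ts}$.

In both cases \eqref{eq:regret} bounds the expected fraction of correct responses by
$\eta+O\bigl(\sqrt{\beta^2k\min\{k,s\}/T}\bigr)\le2\eta$.
Including the other values of $h$, it is at most $3\eta=\delta^2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\eta=\delta/4$ and $m=\lceil C_1\gamma^2\alpha^2k^2\rceil\ge C_1k$, with $C\gg C_1\gg1$. Put $\hat a=\frac1T\sum b_tg_t$, $\bar a=\frac1T\sum a_t$ and $y=P_Ae_h$. With probability at least $0.95$ we have $\|y\|^2=(P_A)_{hh}\le20k/m$. Fix such an $h$.

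By Chebyshev's inequality for martingales, with probability $0.99$ the fraction of correct responses is within $\delta/4$ of $\frac1T\sum p_t$. If that fraction exceeds $\delta$, Lemma~\ref{lem:signal} then gives
\begin{equation}\label{eq:drift}
\ip{\bar a}y=\ip{\bar a}{e_h}\ge\Lambda\delta/2 .
\end{equation}
For any fixed $y'$ with $\|y'\|^2\le20k/m$, the martingale differences $\ip{b_tg_t-a_t}{y'}$ are conditionally subgaussian with variance proxy $O(k/m)$, because $|b_t|\le1$. Thus
\begin{equation}\label{eq:azuma}
\Pr\bigl[\,|\ip{\hat a-\bar a}{y'}|>\Lambda\delta/8\,\bigr]\le2e^{-\Omega(T/(\beta^2k))}.
\end{equation}

If $s\ge\gamma^2k$, let $z=\hat a/2$. Here $\E\|\hat a-\bar a\|^2\le m/T\le0.01$, so $\|z\|\le1$ with probability $0.99$. The deviation in \eqref{eq:azuma} for $y'=y$ has probability at most $0.01$.

If $s<\gamma^2k$, consider the vectors $y'=P_{A'}e_h$ with $A'$ in the scheme and $\|y'\|^2\le20k/m$. Let $z$ be any point of the unit ball with $|\ip{\hat a-z}{y'}|\le\Lambda\delta/8$ for all of them. By \eqref{eq:azuma} and a union bound, with probability $0.99$ the point $\bar a$ meets these constraints. Then $z$ exists and $|\ip{z-\bar a}y|\le\Lambda\delta/4$.

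In either case, on these events, \eqref{eq:drift} implies $\ip zy\ge\Lambda\delta/8$. The output $z/\|z\|$ therefore has
\[
\hat w(z/\|z\|)\ge\frac{\Lambda\delta m}{160k}=\Omega\Bigl(\frac{\sqrt m}{\beta k}\Bigr),
\]
which is at least $\gamma$ for large $C_1$. The failure probabilities sum to less than $0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}

\begin{proof}
We may assume $\tau>4/\pi^2$. Run Algorithm~\ref{alg:bet} with an $\omega$ that attains $\Err(\tau)$, and note that $\epsilon\to0$. Let $G_t$ be the gain at step $t$ and let $I_t$ indicate a wrong response. The weight of the true key starts at $2^{-s}$, so always
\[
\sum_tG_t\le s\ln2\le T\rho/\tau .
\]
By Lemma~\ref{lem:key}, $Y_t=G_t+\omega^2\rho I_t/\cos^2\omega$ has conditional mean at least $(\omega^2-o(1))\rho$ and conditional variance $O(\rho)$. Since $T\rho\to\infty$, Chebyshev's inequality for martingales gives $\sum_tY_t\ge(\omega^2-o(1))T\rho$ with probability $1-o(1)$. Subtracting the two bounds yields
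\[
\frac1T\sum_tI_t\ge\cos^2\omega\Bigl(1-\frac1{\tau\omega^2}\Bigr)-o(1).\qedhere
\]
\end{proof}

\section{Matching defenses}\label{sec:defense}

We first bound the information that noisy responses reveal about Gaussian matrices. We then show that a key slightly longer than this information can replace them. Bounding information through a log-Sobolev inequality appears in~\cite{ALPC}, and using information to control adaptive bias appears in~\cite{RZ}.

\subsection{The responder}

The responder returns the log response $Z=\ln\|A_tv\|+\xi$, where $\xi$ is fresh noise from Huber's density $f$. For $\omega\in(0,\pi/2]$ and a width $\beta_0=\Theta(\beta)$, this density is given by
\[
\sqrt{f(x)}\ \propto\
\begin{cases}
\cos(\omega x/\beta_0),&|x|\le\beta_0,\\
\cos\omega\cdot\exp\bigl(-\omega\tan\omega\,(|x|/\beta_0-1)\bigr),&|x|>\beta_0 .
\end{cases}
\]
For $\beta_0=1$, the square of the right side has integral $1+1/(\omega\tan\omega)$, the tails contribute $\cos^2\omega/(\omega\tan\omega)$ to it, and the squared derivative has integral $\omega^2$. Hence
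\begin{equation}\label{eq:huber}
\Pr[|\xi|>\beta_0]=\cos^2\omega\Bigl(1-\frac{j(\omega)}{\omega^2}\Bigr),\qquad
J:=\int\frac{f'^2}f=\frac{4j(\omega)}{\beta_0^2},\qquad
j(\omega):=\frac{\omega^3\tan\omega}{1+\omega\tan\omega}.
\end{equation}
The function $j$ increases continuously from $0$ to $j(\pi/2)=\pi^2/4$. At $\omega=\pi/2$ the tails vanish.

Scaling a query scales its response, and the zero vector is answered exactly. So we may assume that all queries are unit vectors, and then $Z$ is correct exactly when $|Z|\le\beta$. By fixing its coins, we may also assume that the attack is deterministic.

\subsection{From little information to a short key}

Let $V$ be an $(nT)^{-3}$-net of the unit sphere with $\ln|V|=O(n\ln(nT))$. For sequences $\mathbf A=(A_t)$, $\mathbf v\in V^T$ and $\mathbf z\in\R^T$, put
\[
p(\mathbf z\mid\mathbf v,\mathbf A)=\prod_tf(z_t-\ln\|A_tv_t\|).
\]
A \emph{reference density} is a product $q(\mathbf z\mid\mathbf v)=\prod_tq_t(z_t\mid v_{\le t},z_{<t})$ of conditional probability densities. Given $q$ and numbers $r\le1/2$, $L$ and $\delta\ge0$, call $(\mathbf A,\mathbf v,\mathbf z)$ \emph{good} if
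\begin{enumerate}[label=(G\arabic*)]
\item $|\ln\|A_tv_t\||\le r$ for all $t$;
\item $p(\mathbf z\mid\mathbf v,\mathbf A)\le e^Lq(\mathbf z\mid\mathbf v)$;
\item at most $\delta T$ of the $z_t$ lie outside $[-\beta,\beta]$.
\end{enumerate}

\begin{lemma}[Short keys]\label{lem:short}
Let $\Gamma$ be a distribution of sequences $\mathbf A$ in which each $A_t$ is a Gaussian matrix. Suppose that $\E_\Gamma[p\,\mathbf 1_{\mathrm{(G1)}}]\le q$ for all $\mathbf v,\mathbf z$. Suppose also that, for $\mathbf A\sim\Gamma$, every attack with queries in $V$ produces a good triple with probability at least $1-\eta$. Then there is a list of $2^s$ sequences in the support of $\Gamma$ with the following property. If a uniform key selects $\mathbf A$ from the list, then every attack with $T$ arbitrary queries sees more than $\delta T$ wrong responses with probability at most
\[
\eta+O(1/n)+\sqrt{2^{1-s}e^L\,T\ln|V|}.
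\]
\end{lemma}

The proof, in Appendix~\ref{app:short}, is a sampling argument in the spirit of Newman~\cite{Newman} and Wyner~\cite{Wyner}.

\subsection{Proof of Theorem~\ref{thm:exact}(b)}

\begin{proof}
If $\tau<4/\pi^2$, take $\omega=\pi/2$ and $\delta=0$. Otherwise fix any $\delta>\Err(\tau)$ and let $\tau j(\omega_0)=1$. By \eqref{eq:huber}, the tail probability at $\omega_0$ is $\cos^2\omega_0\,(1-1/(\tau\omega_0^2))\le\Err(\tau)$. Take $\omega$ slightly below $\omega_0$, so that the tail probability is less than $\delta$. In both cases $\tau j(\omega)<1$. Choose a constant $\zeta>0$ with
\[
\tau j(\omega)\,e^{2\zeta}/(1-\zeta)^2\le1-2\zeta,
\]
and put $\beta_0=(1-\zeta)\beta$, $r=\zeta\beta$ and $L=(1-\zeta)s\ln2$.

Let $\Gamma$ consist of independent Gaussian matrices. For every attack, the errors $d_t=\ln\|A_tv_t\|$ are i.i.d.\ and independent of the noises $\xi_t$, because $A_t$ is independent of $v_t$ and everything earlier. By \eqref{eq:jl}, (G1) holds with probability $1-o(1)$, since $\ln T=o(\beta^2k)$. Conditioned on (G1), the $d_t$ are i.i.d.\ with a law $\nu$ of density proportional to $\exp(kx-ke^{2x}/2)$ on $[-r,r]$. Fact~\ref{fact:lsi} applies to $\nu$ with $\sigma^2=e^{2\zeta}/(2k)$.

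Put $q_0(z)=\E_{d\sim\nu}f(z-d)$ and $q=\prod_tq_0(z_t)$. Then $\E_\Gamma[p\,\mathbf 1_{\mathrm{(G1)}}]\le q$. Conditioned on (G1), $\ln(p/q)$ is a sum of $T$ independent copies of $\iota=\ln(f(\xi)/q_0(d+\xi))$. By Fact~\ref{fact:lsi},
\[
\E\iota=\int\Ent_\nu\bigl(f(z-\cdot)\bigr)\,dz\le\frac{\sigma^2J}2\le\frac{1-2\zeta}{\tau\beta^2k}.
\]
Using $x\ln^2x\le(x-1)^2$, the variance bound of Fact~\ref{fact:lsi}, and $f'^2=4f\cdot((\sqrt f)')^2$,
\[
\E\iota^2\le\int\frac{\Var_\nu(f(z-\cdot))}{q_0(z)}\,dz
\le4\sigma^2\int\operatorname*{ess\,sup}_{|x|\le r}\,(\sqrt f)'(z-x)^2\,dz=O\Bigl(\frac1{\beta^2k}\Bigr).
\]
So the sum has mean at most $(1-2\zeta)s\ln2+o(1)$ and variance $O(s)$, and (G2) holds with probability $1-o(1)$.

Under (G1), a wrong response requires $|\xi_t|>\beta_0$. So (G3) holds with probability $1-o(1)$, by the law of large numbers or, when $\delta=0$, because the tails vanish. Finally $T\ln|V|=2^{o(s)}$ and $2^{-s}e^L=2^{-\zeta s}$. Lemma~\ref{lem:short} gives failure probability $o(1)$. For $\tau\ge4/\pi^2$, let $\delta$ decrease to $\Err(\tau)$ sufficiently slowly.
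\end{proof}

\subsection{Proof of Theorem~\ref{thm:defense}}

\begin{proof}
Let $T=\lfloor c\alpha^2ks\rfloor$, and let $\Gamma$ repeat one Gaussian matrix $A$. Take $\omega=\pi/2$, $\beta_0=r=\beta/2$, $\delta=0$ and $L=s/4$. Let $d_v(A)$ be $\ln\|Av\|$ clipped to $[-r,r]$. This function is Lipschitz in $A$, with $\|\nabla d_v\|_F\le e^r$. Put
\[
\tilde p=\prod_tf(z_t-d_{v_t}(A)),\qquad q=\E_A\tilde p .
\]
Then $q$ is a reference density. Under (G1) we have $p=\tilde p$. Hence $\E_\Gamma[p\,\mathbf 1_{\mathrm{(G1)}}]\le q$, and we may compute the probability of a good triple in the system with responses $z_t=d_{v_t}(A)+\xi_t$. There (G3) always holds.

Fix an attack, so that $\mathbf v$ is a function of $\mathbf z$. Apply Fact~\ref{fact:lsi} to $A\mapsto\sqrt{\tilde p}$ for each $\mathbf z$, and integrate over $\mathbf z$:
\[
\E\ln\frac{\tilde p}q=\int\Ent_A(\tilde p)\,d\mathbf z
\le\frac1{2k}\,\E\Bigl\|\sum_t\frac{f'}f(\xi_t)\,\nabla d_{v_t}(A)\Bigr\|_F^2
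\le\frac{TJe^{2r}}{2k}=O(cs).
\]
The last inequality holds because, given $A$, the summands are martingale differences. The negative part of $\ln(\tilde p/q)$ has expectation at most $\E[q/\tilde p]\le1$. By Markov's inequality, $\Pr[\tilde p>e^Lq]=O(c+1/s)$.

Under the density $q$, the transcript is independent of $A$. So \eqref{eq:jl} gives
\[
\Pr[\tilde p\le e^Lq\text{ and (G1) fails}]\le e^L\cdot2Te^{-\Omega(\beta^2k)} .
\]
We have $T\le ns$ and $C\log n\le s\le c\beta^2k$. For small $c$ and large $C$, these two probabilities and the two additional terms in Lemma~\ref{lem:short} are each below $0.02$. Every sequence in the resulting list repeats one matrix, so the scheme is fixed.
\end{proof}

\section{Conclusion}

The lifetime of a keyed linear sketch is at most of order $\alpha^2ks$, even if its matrix changes at every query, and we have determined the best constant. Two questions remain for fixed matrices. Do they attain the constant $4\ln2/\pi^2$ when $\log n\ll s\ll\alpha^2k$? Is Theorem~\ref{thm:fixed}(a) tight for small $\alpha$ when $\alpha^2k\ll s\ll k$? The stateful responders of~\cite{CS,GLL} may help with the second question.

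\appendix

\section{Spreading and balanced bets}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
For a subspace $W\subseteq\R^n$ put $\Phi(W)=\E\rank(A|_W)-\epsilon\dim W$. This takes finitely many values. Let $W$ be a minimizer of least dimension $d$. Then $\Phi(W)\le k-\epsilon n<0$, and $\Phi(W')>\Phi(W)$ for every proper subspace $W'\subset W$.

Identify $W$ isometrically with $\R^d$. Replace each $A|_W$ by a matrix $A$ of full row rank with the same row space. On positive definite $d\times d$ matrices define
\[
H(\Sigma)=\E\ln\det(A\Sigma A^\top)+\epsilon(\tr\Sigma-\ln\det\Sigma),
\]
where an empty determinant equals $1$.

We claim that $H$ attains its infimum. Take a minimizing sequence, and write the eigenvalues of its terms as $e^{\lambda_1}\ge\dots\ge e^{\lambda_d}$. Pass to a subsequence whose orthonormal eigenbases converge to $o_1,\dots,o_d$. Put $W_i=\operatorname{span}(o_1,\dots,o_i)$ and
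\[
S_A=\{i:\rank(A|_{W_i})>\rank(A|_{W_{i-1}})\}.
\]
The vectors $Ao_i$, $i\in S_A$, form a nonsingular square matrix. Expand $\det(A\Sigma A^\top)$ by Cauchy--Binet in the eigenbasis and keep only the term $S_A$. Far enough along the sequence, this gives $\ln\det(A\Sigma A^\top)\ge\sum_{i\in S_A}\lambda_i-O(1)$, with a constant that does not depend on the term of the sequence. Since $\sum_{l\le i}(\Pr[l\in S_A]-\epsilon)=\Phi(W_i)$, summation by parts yields
\[
H(\Sigma)\ge\epsilon e^{\lambda_1}+\Phi(W)\lambda_1+\sum_{i<d}\bigl(\Phi(W_i)-\Phi(W)\bigr)(\lambda_i-\lambda_{i+1})-O(1).
\]
The sum of the first two terms tends to infinity with $|\lambda_1|$, and every gap has a positive coefficient. So all $\lambda_i$ stay bounded, and a subsequence converges to a positive definite minimizer $\Sigma$.

Let $B=\Sigma^{1/2}$, viewed as a map into $W\subseteq\R^n$. For symmetric $M$, the derivative of $H(\Sigma^{1/2}(I+xM)\Sigma^{1/2})$ at $x=0$ is $\tr\bigl((\E P_{AB}+\epsilon\Sigma-\epsilon I)M\bigr)$. It vanishes for all $M$, so
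\[
\E P_{AB}=\epsilon(I-\Sigma).
\]
This gives both $\E P_{AB}\preceq\epsilon I$ and $\Sigma\preceq I$. Taking traces, $\|B\|_F^2=-\Phi(W)/\epsilon\ge n-k/\epsilon\ge n/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bets}]
The map $\mathcal L(M)=\sum\mu_\kappa P_\kappa MP_\kappa$ preserves the semidefinite order, and $\mathcal L(I)\preceq\epsilon I$. Thus $\mathcal L^i(I)\preceq\epsilon^{i-1}\mathcal L(I)$. The series $N=\sum_{i\ge1}\mathcal L^i(I)$ therefore converges, and $0\preceq N\preceq2\mathcal L(I)$. In particular $\|N\|\le2\epsilon$ and $\tr N\le2k$. Put
\[
M_\kappa=P_\kappa(I+N)P_\kappa,\qquad D_\kappa=M_\kappa-N .
\]
Then $\sum\mu_\kappa M_\kappa=\mathcal L(I+N)=N$ and $P_\kappa D_\kappa P_\kappa=P_\kappa$. The map $M\mapsto P_\kappa MP_\kappa$ is an orthogonal projection for the Frobenius inner product, so
\[
\|D_\kappa\|_F^2=\|P_\kappa\|_F^2+\|N-P_\kappa NP_\kappa\|_F^2\le k+\|N\|\tr N\le(1+4\epsilon)k .
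\]
Finally $M_\kappa^2\preceq4P_\kappa$, so $\sum\mu_\kappa D_\kappa^2=\sum\mu_\kappa M_\kappa^2-N^2\preceq4\epsilon I$.
\end{proof}

\section{Proofs of the gain lemmas}\label{app:gain}

Both proofs integrate by parts in the hidden parameter, as in the van Trees inequality~\cite{GL}.

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
The label depends only on $w$ and $P_Ag$, which are independent of $(I-P_A)g$. So $a$ lies in the row space. For unit $x$ we have $\ip ax\le\E|\ip gx|\le1$, so $\|a\|\le1$.

Put $\theta(w)=\frac12\ln(1+w^2)$. Given $w$, the ratio $\|v\|^2/(1+w^2)$ has mean $1$ and variance at most $2/m$. Hence $|\ln\|v\|-\theta(w)|<\beta$ except with probability $O(1/(\beta^2m))\le\eta/2$. It follows that $\Pr[|Z-\theta(w)|<2\beta]\ge p-\eta/2$.

Let $\varphi_w$ be the density of $v$ given $w$. Then $\partial_w\ln\varphi_w(v)=\sqrt m\ip gu$. Integrating by parts in $w$,
\begin{align*}
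e^R\sqrt m\,\ip au
&=\frac1R\int\!\!\int_1^{e^R}\chi\Bigl(\frac{Z(v)-\theta(w)}{2\beta}\Bigr)\partial_w\varphi_w(v)\,dw\,dv\\
&\ge-\frac2R+\frac1{2\beta}\,\E\bigl[w\theta'(w)\,\mathbf 1\{|Z-\theta(w)|<2\beta\}\bigr].
\end{align*}
Here $w\theta'(w)=w^2/(1+w^2)\ge1/2$ and $2/R=\eta/(8\beta)$. So the right side is at least $(p-\eta)/(4\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $P=P_{\kappa^*}$ and $P^\perp=I-P$, and abbreviate $\phi(Z-\theta)$ and $\phi'(Z-\theta)$ to $\phi$ and $\phi'$. The sketch, and hence $Z$, is a function of $y=e^\theta Pg$. We have $|\phi|=O(1/\beta)$ and
\[
G=X_{\kappa^*}-\ln\sum\mu_\kappa e^{X_\kappa},\qquad\sum\mu_\kappa X_\kappa=0 .
\]

\emph{The bet of the true key.} Let $\varphi_\theta$ be the density of $y$ on the range of $P$, given $\theta$. Since $PD_{\kappa^*}P=P$,
\[
\E[Q_{D_{\kappa^*}}\mid\theta,Pg]=\|Pg\|^2-\tr P=\partial_\theta\ln\varphi_\theta(y).
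\]
Integrate by parts over $\theta\in[0,\beta/\epsilon]$. The boundary terms contribute at most $2(\epsilon/\beta)\sup|\phi|=O(\epsilon/\beta^2)$ in absolute value. Therefore
\begin{equation}\label{eq:first}
\E X_{\kappa^*}=\frac1{2k}\,\E\bigl[\phi\,\partial_\theta\ln\varphi_\theta(y)\bigr]\ge\frac{\E\phi'}{2k}-O(\epsilon\rho).
\end{equation}

\emph{The second moment of the bets.} Split $Q_{D_\kappa}=Q'_\kappa+Q''_\kappa$, where $Q'_\kappa$ is the centered form of $P^\perp D_\kappa P^\perp$. Given $(\theta,Pg)$, the value $\phi$ is fixed, $Q'_\kappa$ is a centered even function of the independent vector $P^\perp g$, and $Q''_\kappa$ is an affine function of it. So the cross term vanishes:
\[
\E[\phi^2Q_{D_\kappa}^2]=\E\phi^2\cdot\E(Q'_\kappa)^2+\E[\phi^2(Q''_\kappa)^2].
\]
By \eqref{eq:chaos} and Lemma~\ref{lem:bets}, $\E(Q'_\kappa)^2\le2(1+4\epsilon)k$ and
\[
\sum\mu_\kappa\E(Q''_\kappa)^2=2\sum\mu_\kappa\|PD_\kappa+P^\perp D_\kappa P\|_F^2\le4\sum\mu_\kappa\tr(PD_\kappa^2)\le16\epsilon k .
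\]
Thus $\sum\mu_\kappa\E X_\kappa^2\le\E\phi^2/(2k)+O(\epsilon\rho)$.

\emph{The normalizer.} We have $|X_\kappa|\le O(\sqrt\rho)\,|Q_{D_\kappa}|/\sqrt k$ and $\rho\le\epsilon^2$. For small $\epsilon$, \eqref{eq:chaos} gives
\begin{equation}\label{eq:moments}
\E\bigl[|X_\kappa|^ie^{2|X_\kappa|}\bigr]=O(\rho^{i/2})\qquad(i=2,3,4).
\end{equation}
Using $\ln x\le x-1$, $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and $\rho^{3/2}\le\epsilon\rho$, we obtain
\begin{equation}\label{eq:second}
\E\ln\sum\mu_\kappa e^{X_\kappa}\le\frac{\E\phi^2}{4k}+O(\epsilon\rho).
\end{equation}
Also $0\le\ln\sum\mu_\kappa e^{X_\kappa}\le\sum\mu_\kappa X_\kappa^2e^{|X_\kappa|}$. With \eqref{eq:moments} and Jensen's inequality, this gives $\E G^2=O(\rho)$.

\emph{Accuracy.} Combining \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:riccati},
\[
\E G\ge\frac{\E[2\phi'-\phi^2]}{4k}-O(\epsilon\rho)
\ge\omega^2\rho\Bigl(1-\frac{\Pr[|Z-\theta|>\beta']}{\cos^2\omega}\Bigr)-O(\epsilon\rho).
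\]
The ratio $\|Bg\|^2/\|B\|_F^2$ has mean $1$ and variance at most $2/\|B\|_F^2\le2\epsilon/k$. So $|\ln\|v\|-\theta|>\epsilon\beta$ has probability $O(\rho/\epsilon)=O(\epsilon)$. Outside this event, $|Z-\theta|>\beta'$ implies that the response is wrong. This proves the lemma.
\end{proof}

\section{Proof of the short keys lemma}\label{app:short}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Add the requirement $\max_t\|A_t\|\le nT$ to the definition of a good triple. Since $\E\|A_t\|_F^2=n$, this costs probability at most $1/n$.

\emph{Choosing the list.} Put $F_{\mathbf v,\mathbf z}(\mathbf A)=\mathbf 1_{\mathrm{good}}\,p/q$, with $F=0$ when $q=0$. Then $0\le F\le e^L$ and $\E_\Gamma F\le1$, so $\E_\Gamma F^2\le e^L$. Draw $2^s$ independent sequences from $\Gamma$. Let $\Delta(\mathbf v,\mathbf z)$ be $\E_\Gamma F_{\mathbf v,\mathbf z}$ minus the average of $F_{\mathbf v,\mathbf z}$ over this list. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
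\[
\E e^{\lambda\Delta(\mathbf v,\mathbf z)}\le\exp(\lambda^2e^L2^{-s}/2)\qquad(\lambda>0).
\]
The maximum of $|V|^T$ such variables therefore has expectation at most $\Delta_0=\sqrt{2^{1-s}e^LT\ln|V|}$.

Sample from $q$ by applying the quantile functions of $q_1,\dots,q_T$ to independent uniform variables $U=(U_1,\dots,U_T)$. Call the result $\mathbf z(U,\mathbf v)$. Apply the preceding bound for each $U$ and average. This shows that some list satisfies
\[
\E_U\max_{\mathbf v\in V^T}\Delta\bigl(\mathbf v,\mathbf z(U,\mathbf v)\bigr)\le\Delta_0 .
\]
Fix this list.

\emph{Queries in the net.} Run an attack with queries in $V$ against responses drawn from $q$. It produces a pair of the form $(\mathbf v,\mathbf z(U,\mathbf v))$. By change of measure, its probability of a good triple under $\Gamma$ is the expectation of $\E_\Gamma F_{\mathbf v,\mathbf z}$ over this pair. Its probability under the list is the same expectation with the list average in place of $\E_\Gamma$. The latter is therefore at least $1-\eta-1/n-\Delta_0$.

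\emph{Arbitrary queries.} Given an attack with unit queries, form a second attack that simulates it and rounds each query to $V$. Run both with the same key. Suppose that their responses agree before step $t$, that $\|A_t\|\le nT$, and that the rounded query $v_t$ has $\|A_tv_t\|\ge e^{-r}\ge1/2$. Then the two log responses have densities that are translates of each other by $O((nT)^{-2})$. Since $\int|f'|\le\sqrt J=O(1/\beta)=O(\sqrt n)$, they can be coupled to differ with probability $O(1/(nT))$.

Hence the probability that the rounded run is good and the two runs diverge is $O(1/n)$. If the rounded run is good and they do not diverge, then (G3) shows that the original attack sees at most $\delta T$ wrong responses.
\end{proof}

\end{document}
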